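# Non-convex bundle methods with complete memory: convergence, and its converse for tame functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximity control bundle method when its proximity parameter is carried from one serious step to the next and never reset. Convergence was known for strong cutting plane oracles. We prove that strict oracles suffice: all accumulation points of bounded runs are critical. Our main result is a converse. A locally Lipschitz function definable in an o-minimal structure is lower $C^1$ if and only if the method with downshifted tangents retains this property whenever a convex function, involving three additional variables, is added to it. Strictness of a definable abstract oracle has a similar characterization if all choices of the algorithm's parameters are admitted. These results concern the method without Noll's optional ternary test. With that test, the iterates can converge to a non-minimizer of a convex polyhedral function of two variables.

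**Keywords.** Bundle method, cutting plane oracle, proximity control, lower $C^1$ function, o-minimal structure.

**AMS classification.** 49J52, 90C26, 65K05.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Bundle methods for the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

seek a critical point, that is, a solution of $0\in\partial f(x)$, where $\partial f$ is the Clarke subdifferential [1]. They minimize a cutting plane model plus a term $\frac{\tau}{2}\|\cdot-x\|^2$. In the non-convex method of Noll, Prot and Rondepierre [12] and Noll [9], $\tau$ is doubled when a cutting plane fails to explain why a trial step was rejected. It is natural to start the next iteration from the value of $\tau$ so obtained. This is called *complete memory*. Its danger is that $\tau$ grows so fast that the iterates stall. The usual remedy is a safeguard, which resets $\tau$ below a fixed bound after each serious step.

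Noll proves convergence with complete memory for *strong* oracles, whose cuts are accurate to second order [9, Theorem 2]. For the downshifted tangents of [8, 13] this covers lower $C^2$ functions. For *strict* oracles, which are accurate to first order and cover lower $C^1$ functions, his main theorem uses the safeguard. So does the extension to upper $C^1$ functions by Dao, Gwinner, Noll and Ovcharova [4]. Strictness also underlies the descent and trust-region theories in [10, 11]. All these results give sufficient conditions. Individual examples of stalling descent methods go back to Wolfe [15], but we know of no earlier characterization of the functions for which a bundle method can dispense with the safeguard.

We give such a characterization for definable data, for instance semialgebraic data, when convergence is required to persist under convex perturbations.

- Strictness, and even a weaker condition, gives convergence of bounded runs with complete memory (Theorem 1). No definability is needed here.
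- *Every* definable locally Lipschitz function which is not lower $C^1$ has a convex perturbation on which the downshift method, run without recycling of planes, converges to a non-critical point. This holds for every choice of the parameters (Theorem 3).
- A definable oracle is strict exactly when convergence holds for all convex perturbations and all parameters (Theorem 4).

We also answer negatively the question of [9, Remark 15], whether the ternary test of that paper is compatible with complete memory (Proposition 1).

The proof of Theorem 1 combines a classical trust-region argument [2, Section 6.4] with a null step estimate in the style of Kiwiel [7]. The main new construction is the one in Section 6.

## 2 Cutting plane oracles

**Definition 1.** *An oracle for $f$ assigns to each trial point $y$ and serious iterate $x$ a non-empty set $\mathcal O(y,x)$ of affine functions, subject to the following axioms.*

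$(O_1)$ *Each $m\in\mathcal O(y,x)$ satisfies $m(x)\le f(x)$, with equality if $y=x$.*

$(O_2)$ *The slopes $\nabla m$ are bounded when $x,y$ range over a bounded set.*

$(O_3)$ *If $x_i\to x$, the $y_i$ are bounded, $m_i\in\mathcal O(y_i,x_i)$ and $f(x_i)-m_i(x_i)\to0$, then all accumulation points of $\nabla m_i$ lie in $\partial f(x)$.*

*The elements of $\mathcal O(x,x)$ are called exactness planes. The oracle is* strict *if for all $\bar x$ and $\epsilon>0$ we have $f(y)-m(y)\le\epsilon\|y-x\|$ for all $x,y$ near $\bar x$ and all $m\in\mathcal O(y,x)$.*

**Remark 1.** This is a set-valued form of the concept in [9], and strictness is axiom $(\widehat C_2)$ there. The inequality in $(O_1)$ and axiom $(O_3)$ follow when the planes lie below a first-order model, the role played in [9] by the upper envelope model.

A weaker property will be enough for convergence. For $U\subset\mathbb R^n$ let

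$$D_U(r)=\sup\big\{f(y)-\max\{m(y),m_e(y)\}:\ x\in U,\ \|y-x\|\le r,\ m\in\mathcal O(y,x),\ m_e\in\mathcal O(x,x)\big\}.$$

**Definition 2.** *The oracle is* strict on a sequence of scales *if for all $\bar x$ and $\epsilon>0$ there is a neighbourhood $U$ of $\bar x$ such that $D_U(r)\le\epsilon r$ for some sequence $r\to0^+$.*

Strict oracles have this property.

**Example 1. Downshift.** Fix $c>0$. The downshift oracle consists of the planes

$$m(\cdot)=\min\{f(x),\,f(y)+g^\top(x-y)\}-c\|y-x\|^2+g^\top(\cdot-x),\qquad g\in\partial f(y). \tag{2}$$

Axioms $(O_1)$ and $(O_2)$ are clear. Axiom $(O_3)$ follows from $f(x)-m(x)\ge c\|y-x\|^2$ and upper semicontinuity of $\partial f$. Moreover,

$$f(y)-m(y)=\big[f(y)+g^\top(x-y)-f(x)\big]_++c\|y-x\|^2. \tag{3}$$

A function is lower $C^1$ if it is locally the maximum of a compact family of $C^1$ functions. It is upper $C^1$ if its negative is lower $C^1$. By [14, 3], a locally Lipschitz $f$ is lower $C^1$ if and only if for all $\bar x$ and $\epsilon>0$,

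$$f(y)+g^\top(x-y)-f(x)\le\epsilon\|y-x\|\qquad(x,y\text{ near }\bar x,\ g\in\partial f(y)). \tag{4}$$

An equivalent condition is that for all $\bar x$ and $\epsilon>0$,

$$(g'-g)^\top(y-x)\le\epsilon\|y-x\|\qquad(x,y\text{ near }\bar x,\ g'\in\partial f(x),\ g\in\partial f(y)). \tag{5}$$

Thus the downshift oracle is strict exactly for lower $C^1$ functions.

## 3 Algorithm

The following is Algorithm 1 of [9] without the safeguard and without the ternary test.

**Algorithm 1.** Proximity control with complete memory.

*Parameters:* $0<\gamma<\widetilde\gamma<\Gamma<1$, $\Lambda\ge1$, $\tau_0>\Lambda^2$. The symmetric matrices $Q_j,P_j$ may be chosen freely subject to $\|Q_j\|\le\Lambda$ and $\Lambda^{-1}I\preceq P_j\preceq\Lambda I$.

1. **Initialization.** Choose $x^1$ and $\tau_1^\sharp>0$ with $Q_1+\tau_1^\sharp P_1\succ0$. Put $j=1$.

2. **Start of the inner loop.** Stop if $x=x^j$ is critical. Otherwise put $k=1$ and $\tau_1=\tau_j^\sharp$, and choose an exactness plane $m_e$ and a working model $\phi_1\ge m_e$. A working model is a maximum of finitely many convex combinations of planes from $\bigcup_y\mathcal O(y,x)$.

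3. **Trial step.** Let $\Phi_k(y)=\phi_k(y)+\frac12(y-x)^\top Q_j(y-x)$. Let $y^{k+1}=x+d_k$ minimize $\Phi_k(y)+\frac{\tau_k}2(y-x)^\top P_j(y-x)$.

4. **Acceptance.** Put $\delta_k=f(x)-\Phi_k(y^{k+1})$ and $\rho_k=(f(x)-f(y^{k+1}))/\delta_k$. If $\rho_k\ge\gamma$, put $x^{j+1}=y^{k+1}$ and go to step 6.

5. **Null step.** Take $m_{k+1}\in\mathcal O(y^{k+1},x)$ and compute
$$\widetilde\rho_k=\frac{f(x)-m_{k+1}(y^{k+1})-\frac12d_k^\top Q_jd_k}{\delta_k}.$$
Put $\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise. Choose a working model $\phi_{k+1}\ge\max\{m_e,m_{k+1},m_k^*\}$, with $m_k^*$ as in (6) below. Increase $k$ and return to step 3.

6. **Memory.** Put $\tau_{j+1}^\sharp=\tau_k$ if $\rho_k<\Gamma$, and $\tau_{j+1}^\sharp=\tau_k/2$ otherwise. A value below $\tau_0$ may be raised, at most to $\tau_0$, and this is used to ensure $Q_{j+1}+\tau_{j+1}^\sharp P_{j+1}\succ0$. Increase $j$ and return to step 2.

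Write $H_k=Q_j+\tau_kP_j$. By optimality, $g_k^*=-H_kd_k$ is a subgradient of $\phi_k$ at $y^{k+1}$. The aggregate plane

$$m_k^*(\cdot)=\phi_k(y^{k+1})+g_k^{*\top}(\cdot-y^{k+1}) \tag{6}$$

is therefore a convex combination of oracle planes, and $e_k=f(x)-m_k^*(x)\ge0$. The optimal value in step 3 is $f(x)-\pi_k$, where

$$\pi_k=e_k+\tfrac12d_k^\top H_kd_k,\qquad \delta_k=\pi_k+\tfrac{\tau_k}2d_k^\top P_jd_k\ge\pi_k. \tag{7}$$

**Definition 3.** *A run is* bounded *if its serious iterates, its trial points, and all other points at which planes are drawn stay in a bounded set. It is* plain *if $Q_j=0$, $P_j=I$, $\phi_1=m_e$, $\phi_{k+1}=\max\{m_e,m_{k+1},m_k^*\}$, and the value in step 6 is never raised.*

The restriction to bounded runs corresponds to the bounded level set and the ball of admissible trial points in [9]. It holds automatically if $\{f\le f(x^1)\}$ is bounded, the $H_k$ are uniformly positive definite, and planes are drawn only at points the algorithm has visited. Indeed, $\phi_k\ge m_e$ gives $d_k^\top H_kd_k\le\|\nabla m_e\|\|d_k\|$.

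## 4 Analysis of the inner loop

Fix a bounded run, and let $L>0$ bound the slopes of its planes.

**Lemma 1.** *There is $K>0$ such that $\|d_k\|\le K/(1+\tau_k)$ throughout the run. If $0\notin\partial f(\bar x)$, there are $\sigma>0$ and a neighbourhood $U$ of $\bar x$ such that $\pi_k\ge\sigma/(1+\tau_k)$ whenever the serious iterate lies in $U$.*

**Proof:** For $\tau_k\ge2\Lambda^2$ we have $H_k\succeq\frac{\tau_k}{2\Lambda}I$, so $\|d_k\|\le2\Lambda L/\tau_k$. For smaller $\tau_k$ use boundedness of the run. This proves the first claim.

By separation there is $u$ with $g^\top u\ge2$ for all $g\in\partial f(\bar x)$. By $(O_3)$ there are $U$ and $\epsilon>0$ such that every oracle plane of the run with $x\in U$ and $f(x)-m(x)\le\epsilon$ has $\nabla m^\top u\ge1$. Hence every oracle plane of the run with $x\in U$ satisfies

$$\nabla m^\top u+\epsilon^{-1}(1+L\|u\|)\,(f(x)-m(x))\ge1.$$

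This inequality passes to convex combinations, so $\max\{\|g_k^*\|,e_k\}$ is bounded away from $0$. The claim follows from (7) and

$$d_k^\top H_kd_k=g_k^{*\top}H_k^{-1}g_k^*\ge\frac{\|g_k^*\|^2}{\Lambda(1+\tau_k)}.\qquad\square$$

**Lemma 2.** *Let $\zeta$ be the smallest eigenvalue of $H_k$. After a null step which leaves $\tau_k$ unchanged,*

$$\pi_{k+1}\le\pi_k-\frac{(1-\widetilde\gamma)^2\zeta}{8L^2}\,\pi_k^2.$$

**Proof:** The inequality $\widetilde\rho_k<\widetilde\gamma$ gives $(m_{k+1}-m_k^*)(y^{k+1})\ge(1-\widetilde\gamma)\pi_k$. We also have the identity

$$m_k^*(y)+\tfrac12\|y-x\|_{H_k}^2=f(x)-\pi_k+\tfrac12\|y-y^{k+1}\|_{H_k}^2.$$

For $\lambda\in[0,1]$ we know $\phi_{k+1}\ge m_k^*+\lambda(m_{k+1}-m_k^*)$. Minimizing over $y$ yields

$$-\pi_{k+1}\ge-\pi_k+\lambda(1-\widetilde\gamma)\pi_k-2\lambda^2L^2/\zeta.$$

Take $\lambda=(1-\widetilde\gamma)\zeta\pi_k/(4L^2)$. This is at most $1$, because $\phi_k\ge m_e$ implies $\pi_k\le L^2/(2\zeta)$. □

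The next lemma replaces the safeguard. Near a non-critical point there are levels which $\tau$ cannot cross.

**Lemma 3.** *Let the oracle be strict on a sequence of scales and let $0\notin\partial f(\bar x)$. Then there are a neighbourhood $U$ of $\bar x$ and arbitrarily large numbers $T$ such that, at serious iterates in $U$, $\tau_k\le T$ implies $\tau_{k+1}\le T$.*

**Proof:** Take $U,\sigma,K$ from Lemma 1 and put $\epsilon=(\widetilde\gamma-\gamma)\sigma/(8K)$. Shrink $U$ so that $D_U(r)\le\epsilon r$ for arbitrarily small $r$. Choose such an $r$ with $\Lambda r\le2\epsilon$ and $T:=2K/r\ge1$.

Suppose some $\tau_k\in(T/2,T]$ is doubled. Lemma 1 gives $\|d_k\|\le r$ and $\delta_k\ge\sigma r/(4K)$. Both $\widetilde\rho_k-\rho_k$ and $1-\rho_k$ exceed $\widetilde\gamma-\gamma$. Since $\phi_k\ge m_e$, we obtain for both $m=m_{k+1}$ and $m=m_e$

$$f(y^{k+1})-m(y^{k+1})>(\widetilde\gamma-\gamma)\delta_k-\tfrac{\Lambda}2r^2\ge\epsilon r.$$

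This contradicts $D_U(r)\le\epsilon r$. □

## 5 Convergence with complete memory

**Theorem 1.** *Suppose the oracle is strict, or merely strict on a sequence of scales. In a bounded run of Algorithm 1 every inner loop is finite, and every accumulation point of the serious iterates is critical.*

**Proof:** i) Suppose the inner loop at a non-critical point $x$ is infinite. By Lemma 3 with $\bar x=x$, the $\tau_k$ are bounded, hence eventually constant. Lemma 2 gives $\pi_k\to0$, contrary to Lemma 1.

ii) Let $\bar x$ be a non-critical accumulation point. Then $f(x^j)$ decreases to $f(\bar x)$. Take a ball $U=B(\bar x,2\epsilon)$ on which Lemmas 1 and 3 apply, and let $\tau^{(j)}$ be the parameter with which $x^{j+1}$ was accepted. For $x^j\in U$,

$$f(x^j)-f(x^{j+1})\ge\frac{\gamma\sigma}{1+\tau^{(j)}}\ge\frac{\gamma\sigma}K\|x^{j+1}-x^j\|. \tag{8}$$

Choose $j_0$ with $\|x^{j_0}-\bar x\|<\epsilon$ and $f(x^{j_0})-f(\bar x)<\gamma\sigma\epsilon/K$. Summing (8) shows inductively that $x^j\in U$ for all $j\ge j_0$.

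iii) Take $T\ge\max\{\tau_{j_0}^\sharp,\tau_0\}$ from Lemma 3. From counter $j_0$ on, neither step 5 nor step 6 can move the parameter above $T$. By (8), each serious step then lowers $f$ by at least $\gamma\sigma/(1+T)$. This contradicts $f(x^j)\ge f(\bar x)$. □

**Corollary 1.** *The conclusion of Theorem 1 holds in the following cases.*

1. *The downshift oracle is used, and each point has a neighbourhood on which $f$ is lower $C^1$ or upper $C^1$.*
2. *$f$ is of class $C^1$ and $\mathcal O(y,x)$ consists of the tangent plane at $x$.*

**Proof:** In the lower $C^1$ case use (3) and (4). In the upper $C^1$ and $C^1$ cases, (4) applied to $-f$ gives $f(y)-m_e(y)\le\epsilon\|y-x\|$ locally. □

The second case includes gradient descent with Armijo backtracking and memorized step length, for which [9, Proposition 2] assumes class $C^{1,1}$.

The argument also counts trial steps. Let $Q_j=0$ and $P_j=I$, and define $\chi_k\ge0$ by

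$$\chi_k^2=\tau_k\delta_k=\|g_k^*\|^2+\tau_ke_k.$$

If $\tau_k$ is kept above $\tau_0$, as step 6 permits, then $\chi_k\le\epsilon$ gives the usual stopping certificate $\|g_k^*\|\le\epsilon$, $e_k\le\epsilon^2/\tau_0$.

**Theorem 2.** *Consider a bounded run with $Q_j=0$ and $P_j=I$. Suppose its cuts satisfy $f(y^{k+1})-m_{k+1}(y^{k+1})\le M\|d_k\|^{1+\theta}$, where $0<\theta\le1$. Then it stops or reaches $\chi_k\le\epsilon$ within $O(\epsilon^{-3-1/\theta})$ trial steps as $\epsilon\to0$.*

**Proof:** Consider the steps before $\chi_k\le\epsilon$ first occurs. Since $\|d_k\|\le\chi_k/\tau_k$, a doubling requires

$$(\widetilde\gamma-\gamma)\chi_k^2/\tau_k\le M(\chi_k/\tau_k)^{1+\theta},$$

and hence $\tau_k^\theta\le M\epsilon^{\theta-1}/(\widetilde\gamma-\gamma)$. So all parameters are bounded by some $\bar\tau=O(\epsilon^{1-1/\theta})$.

Each serious step lowers $f$ by at least $\gamma\epsilon^2/\bar\tau$, so there are $S=O(\epsilon^{-1-1/\theta})$ of them. There are at most $S+\log_2(\bar\tau/\tau_1^\sharp)$ doublings. At every other step, Lemma 2 shows that $1/(\tau_k\pi_k)$ increases by at least $(1-\widetilde\gamma)^2/(8L^2)$. As $\tau_k\pi_k\ge\epsilon^2/2$, at most $O(\epsilon^{-2})$ such steps are consecutive. □

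For $\theta=1$ this is the order $\epsilon^{-4}$ familiar from weakly convex optimization [5].

## 6 Application: The exact scope of the downshift oracle

*Definable* refers to a fixed o-minimal structure on the real field, such as the semialgebraic sets. We use the following facts from [6].

- A definable function of one variable is monotone and of class $C^2$ on some interval $(0,\epsilon)$.
- Each point in the closure of a definable set is the limit of a definable curve in that set.
- Definable maps with non-empty set values have definable selections.
- A definable function on $\mathbb R^n$ is of class $C^1$ on a definable open set of full measure.

For $h:\mathbb R^n\times\mathbb R^p\to\mathbb R$ we write $f+h$ for the function $(x,z)\mapsto f(x)+h(x,z)$.

**Theorem 3.** *Fix the parameters of Algorithm 1 and the downshift constant $c$. For a definable locally Lipschitz $f:\mathbb R^n\to\mathbb R$ the following are equivalent.*

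*(a) $f$ is lower $C^1$.*

*(b) For every $p\ge0$ and every convex $h:\mathbb R^{n+p}\to\mathbb R$, each bounded run with the downshift oracle of $f+h$ has only critical accumulation points.*

*(c) The same holds for $p=3$, definable convex $h$, and plain bounded runs.*

*If (a) fails, there is moreover a convex $h$ on $\mathbb R^{n+3}$, not necessarily definable, for which $f+h$ has bounded level sets and a plain run converges to a non-critical point, with $f+h$ of class $C^1$ near every point the run visits.*

The last statement shows that failure does not depend on how subgradients are selected. We need two lemmas.

**Lemma 4.** *A bounded definable curve $z:(0,\epsilon)\to\mathbb R^N$ can be definably reparametrized near $0$ so that its extension by $z(t)=z(0^+)$ for $t\le0$ is of class $C^2$.*

**Proof:** We may assume that all coordinates are monotone and of class $C^2$. In the parameter $u=t+\|z(t)-z(0^+)\|_1$ we have $\|z'(u)\|_1\le1$. Near $0$ each coordinate of $z''$ is monotone and of constant sign, and it is integrable because $z'$ is bounded. Hence $uz''(u)\to0$. Now substitute $u=t^3$. The derivatives $3t^2z'(t^3)$ and $9t^4z''(t^3)+6tz'(t^3)$ tend to $0$. □

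**Lemma 5.** *Let $f$ be definable, locally Lipschitz, and not lower $C^1$. Then there are $\kappa>0$ and definable curves $a(t)\ne b(t)$ with a common limit as $t\to0^+$, such that $f$ is of class $C^1$ near each $a(t)$ and $b(t)$, and*

$$(g_a-g_b)^\top(b-a)\ge2\kappa r,\qquad f(b)+g_b^\top(a-b)-f(a)\ge\kappa r. \tag{9}$$

*Here $r=\|b-a\|$, $g_a=\nabla f(a)$ and $g_b=\nabla f(b)$.*

**Proof:** Condition (5) fails at some $\bar x$ with $\epsilon=2\kappa$. Each set $\partial f(x)$ is the convex hull of the limits of gradients taken in the set $\Omega$ where $f$ is locally $C^1$ [1, Theorem 2.5.1]. Since the left side of (5) is linear in $(g,g')$, the first inequality in (9) holds for pairs of distinct points of $\Omega$ arbitrarily near $\bar x$.

Its left side is the sum of $f(b)+g_b^\top(a-b)-f(a)$ and the same expression with $a,b$ exchanged. So the second inequality holds after exchanging $a$ and $b$ if necessary. Now apply curve selection. □

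The idea of the construction is as follows. The iterates travel along $a(t)$ while zigzagging in two auxiliary variables, which prevents $\tau$ from being halved. Each time the distance $r(t)$ has halved, a trial point falls on $b(t)$, where downshifting weakens the cut enough to double $\tau$.

**Proof of Theorem 3:** If $f$ satisfies (4) and $h$ is convex, then $f+h$ satisfies (4), because $\partial(f+h)\subset(\partial f\times\{0\})+\partial h$. So (a) implies (b) by Theorem 1, and (b) clearly implies (c). Assume now that (a) fails.

i) *Constants.* Take the curves of Lemma 5 and translate their limit to $0$. Apply Lemma 4 to $(a,b,r,f\circ a,f\circ b,g_a,g_b)$. These functions are then of class $C^2$ on some interval $[-t_1,t_1]$ and constant for $t\le0$. We may assume that $r$ increases on $[0,t_1]$.

Choose $\rho_*\in(\gamma,\Gamma)$. Define $\alpha,\nu>0$ by $1+4\alpha^2=1/\rho_*$ and $\nu^2=5\alpha^2+8\alpha^4$. Put $q^\pm=(\pm\alpha,\nu)$ and $q=q^+$. Then

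$$\frac1{1+4\alpha^2}=\frac{1+2\alpha^2}{1+\|q\|^2}=\rho_*. \tag{10}$$

Let $\vartheta=1/\widetilde\gamma>1$ and $\mu=\vartheta\|q\|^2-2\alpha^2>0$. For a small $\lambda>0$ put

$$\beta=\lambda^2,\qquad R(t)=r(t)/\lambda.$$

Below, the constants in $O(\cdot)$ are independent of $\lambda$ and of the iteration. We fix $\lambda$ small enough for the finitely many strict inequalities that follow.

ii) *The perturbation.* For $(x,v,t)\in\mathbb R^n\times\mathbb R^2\times\mathbb R$ define

$$\begin{aligned}
\psi(v,t)&=\max\{2\alpha v_1,\,-2\alpha v_1,\ \vartheta q^\top v-\mu R(t)\},\\
h_a&=-g_a(t)^\top(x-a(t))+\beta\|x-a(t)\|+\beta\psi(v,t),\\
h_b&=-g_b(t)^\top(x-a(t))+\beta\|x-b(t)\|+\beta q^\top v-\tfrac\kappa2r(t),\\
h&=\beta t-f(a(t))+C(\|x\|^2+t^2)+\max\{h_a,h_b\}.
\end{aligned}$$

Write each norm as a maximum of linear forms. On the set $W=\{\|x\|\le1,\|v\|\le1,|t|\le t_1\}$, the function $h-C(\|x\|^2+t^2)$ is then a maximum of functions, each the sum of a linear form in $v$ and a $C^2$ function of $(x,t)$. Their Hessians are uniformly bounded. We can therefore choose $C>0$ so that $h-\|x\|^2-t^2$ is convex on $W$. Infimal convolution with a large multiple of the norm extends $h|_W$ to a definable convex function on $\mathbb R^{n+3}$.

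Put $F=f+h$. Since $h(0,0,t)=h(0)+\beta t+o(t)$, every subgradient of $h$ at $0$ has last component $\beta$. The same is then true of $F$. Hence $F$ has no critical point near $0$.

Let $E=f(b)+g_b^\top(a-b)-f(a)-\frac\kappa2r$. By (9), $E\ge\frac\kappa2r$. Choose $t_0>0$ so small that on $[0,t_0]$

$$Ct,\ \ C\|a\|,\ \ C\|b\|,\ \ cR,\ \ \|a'\|,\ \ \|b'\|,\ \ |R'|,\ \ |E'|\ \le\ \lambda^4. \tag{11}$$

We also take $t_0$ small enough that all points below are non-critical and interior to $W$.

iii) *Subgradients.* Let $0<t\le t_0$ and $\|v\|=O(R(t))$. Note that $\beta R=\lambda r$. At $x=a(t)$ we have $h_b-h_a=-\frac\kappa2r+O(\lambda r)<0$. At $x=b(t)$, (9) gives $h_b-h_a\ge\frac32\kappa r-O(\lambda r)>0$. Near $(a(t),v,t)$ and near $(b(t),v,t)$ we therefore have, respectively,

$$F=\beta t+C(\|x\|^2+t^2)+\big[f(x)-f(a)-g_a^\top(x-a)\big]+\beta\|x-a\|+\beta\psi, \tag{12}$$

$$F=\beta t+C(\|x\|^2+t^2)+\big[f(x)-f(b)-g_b^\top(x-b)\big]+\beta\|x-b\|+\beta q^\top v+E. \tag{13}$$

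Each bracket is of class $C^1$ in $(x,t)$ and vanishes, together with its gradient, on its curve.

At $(a(t),v,t)$ let $\omega$ be the $v$-gradient of an active piece of $\psi$. At $(b(t),v,t)$ let $\omega=q$. In either case the norm term and (11) show that

$$\beta\,(\xi,\ \omega,\ 1+\varepsilon(\xi))\in\partial F\qquad\text{for all }\|\xi\|\le\tfrac12, \tag{14}$$

where $\varepsilon$ is an affine function, depending on the point, with $|\varepsilon(\xi)|\le\lambda$.

iv) *States.* A state $(t,s,\pm)$ consists of the serious iterate $A=(a(t),sq^\pm,t)$ and the parameter $\tau=\beta/s$. We require $0<t\le t_0$ and

$$\tfrac12\le s/R(t)\le1+\lambda\ \text{ for the sign }-,\qquad \tfrac12\le s/R(t)\le1+2\lambda\ \text{ for the sign }+.$$

Call the state *special* if its sign is $+$ and $s\ge R(t)$, and *ordinary* otherwise. We will realize the transitions

$$(t,s,\pm)\to(t',s,\mp)\ \text{ if ordinary},\qquad(t,s,+)\to(t',s/2,+)\ \text{ if special}, \tag{15}$$

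with $t-2s\le t'\le t-s/4$. By (11), any $t'\in[t-2s,t]$ is positive and satisfies $1\le R(t)/R(t')\le1+\lambda/2$. Hence both transitions lead to states.

The third piece of $\psi$ exceeds $2\alpha|v_1|=2\alpha^2s$ by $\mu(s-R)$ for the sign $+$, and by $\mu(s-R)-2\vartheta\alpha^2s<0$ for the sign $-$. So it is active exactly in special states, and in every state

$$\psi=2\alpha^2s+O(\lambda s). \tag{16}$$

We can steer a step onto either curve. Let $s'\in\{s,s/2\}$ and $z\in\{a,b\}$, and take any family (14). For $t'\in[t-2s',t]$ the vector $\xi(t')=(a(t)-z(t'))/s'$ has norm $O(\lambda)$. By the intermediate value theorem, the equation $t'=t-s'(1+\varepsilon(\xi(t')))$ has a solution in this interval. The corresponding subgradient $G$ satisfies

$$G=\beta\big((0,\omega,1)+O(\lambda)\big),\qquad A-\frac{s'}\beta G=\big(z(t'),\ sq^\pm-s'\omega,\ t'\big). \tag{17}$$

By (11), the quadratic term in (12) and (13) changes by only $O(\lambda\beta s)$ along such a step.

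v) *Ordinary states.* Use (17) at $A$ with $\omega=(\pm2\alpha,0)$, $s'=s$ and $z=a$, and take $G$ as the slope of the exactness plane. The first trial point is $(a(t'),sq^\mp,t')$. The predicted decrease is

$$\|G\|^2/\tau=\beta s\,(1+4\alpha^2+O(\lambda)).$$

By (12) and (16), the actual decrease is $\beta s(1+O(\lambda))$. Thus $\rho_1=\rho_*+O(\lambda)\in(\gamma,\Gamma)$. The step is accepted and $\tau$ is kept. This is the first transition in (15).

vi) *Special states.* Use (17) at $A$ with $\omega=\vartheta q$, $s'=s$ and $z=b$, and take the resulting $G_A$ as the slope of $m_e$. The first trial point is $B=(b(t''),(1-\vartheta)sq,t'')$ for some $t''\in[t-2s,t]$. By (12) and (13),

$$F(B)-F(A)=E(t'')+O(\beta s)\ge\tfrac\kappa4\lambda s-O(\lambda^2s)>0.$$

So this is a null step.

Now use (17) with the family (14) at $B$, with $\omega=q$, $s'=s/2$ and $z=a$. This gives $G_B\in\partial F(B)$ such that

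$$A^+:=A-G_B/(2\tau)=\big(a(t'),\tfrac s2q,t'\big).$$

We have

$$G_B^\top(A-B)=\beta s\,(1+\vartheta\|q\|^2+O(\lambda))>0.$$

Thus the tangent at $B$ passes above $F(A)$, and the downshifted plane (2) is

$$m(\cdot)=F(A)-c\|B-A\|^2+G_B^\top(\cdot-A).$$

By (11), $c\|B-A\|^2=O(\lambda\beta s)$. Therefore

$$\widetilde\rho_1=\frac{1+\vartheta\|q\|^2}{1+\vartheta^2\|q\|^2}+O(\lambda)>\frac1\vartheta=\widetilde\gamma,$$

and $\tau$ is doubled.

The aggregate plane is $m_e$, so $\phi_2=\max\{m_e,m\}$. The point $A^+$ minimizes $m+\tau\|\cdot-A\|^2$, and

$$m(A^+)-m_e(A^+)=\tfrac12\beta s\,\big((\vartheta-1)\|q\|^2+O(\lambda)\big)>0.$$

Hence $A^+$ is the second trial point. Its predicted decrease is $\frac12\beta s(1+\|q\|^2+O(\lambda))$. By (12) and (16), its actual decrease is $\frac12\beta s(1+2\alpha^2+O(\lambda))$. So (10) gives $\rho_2=\rho_*+O(\lambda)\in(\gamma,\Gamma)$. The step is accepted and $2\tau$ is memorized. This is the second transition in (15).

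vii) *The limit.* Start from $(t_0,R(t_0)/2,+)$. We obtain an infinite plain run in which each serious step lowers $t$ by at least $R(t)/8$. Hence $t\to0$ and $s\to0$. All points of the run converge to the non-critical point $0$, so (c) fails.

viii) *Removing the choice of subgradients.* Let $w_i=(x_i,v_i,t_i)$ be the points visited. The function $f$ is of class $C^1$ near $x_i$. So the subgradient used at $w_i$ equals $(\nabla f(x_i),0,0)+\nabla\ell_i$ for an affine support $\ell_i$ of $h$ at $w_i$. By the choice of $C$,

$$h(w_l)-\ell_i(w_l)\ge\|x_l-x_i\|^2+(t_l-t_i)^2. \tag{18}$$

The pairs $(x_i,t_i)$ are distinct. Indeed, $t$ decreases strictly along the serious iterates, different null points have different values of $R(t)$, and $a(t)\ne b(t)$. These pairs tend to $0$ and $t_l>0$, so for fixed $l$ the right side of (18) has a positive infimum over $i\ne l$.

The slopes of the $\ell_i$ are bounded. Hence the convex function $\widetilde h=\sup_i\ell_i$ is finite and equals $\ell_l$ near $w_l$. The same run is therefore generated for $f+\widetilde h$, which is of class $C^1$ near every $w_l$. Finally, add to $\widetilde h$ a convex function which vanishes on $W$ and grows fast enough to make the level sets bounded. □

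**Remark 2.** For semialgebraic $f$ we obtain a dichotomy. If $f$ is lower $C^1$, the best $\epsilon\ge0$ in (4) for $x,y$ in a fixed ball with $\|y-x\|\le r$ is a semialgebraic function of $r$ tending to $0$. It is therefore $O(r^\theta)$ for some $\theta>0$, and the polynomial bound of Theorem 2 holds for every convex perturbation. If $f$ is not lower $C^1$, some convex perturbation destroys convergence altogether.

## 7 Necessity of strictness for abstract oracles

Call an oracle definable if the set of all $(x,y,m(x),\nabla m)$ with $m\in\mathcal O(y,x)$ is definable. For convex $h$, let $\mathcal O+h$ consist of the sums of a plane of $\mathcal O$ and an affine support of $h$, both drawn at the trial point.

This family satisfies Definition 1 with $(\partial f\times\{0\})+\partial h$ in place of the subdifferential. We call a point *stationary* if this set contains $0$, and use this notion in the stopping test. Theorem 1 carries over, because its proof uses only $(O_1)$–$(O_3)$ and the compactness and convexity of that set.

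**Theorem 4.** *A definable oracle $\mathcal O$ for $f$ is strict if and only if, for all parameters of Algorithm 1 and all convex $h:\mathbb R^{n+3}\to\mathbb R$, every bounded run with $\mathcal O+h$ has only stationary accumulation points.*

**Proof:** If $\mathcal O$ is strict, so is $\mathcal O+h$, and Theorem 1 applies. Suppose it is not strict.

i) Curve selection gives $\kappa>0$ and definable curves $a(t)\ne b(t)$ with a common limit, say $0$, such that some $m\in\mathcal O(b(t),a(t))$ satisfies

$$f(b(t))-m(b(t))\ge\kappa r(t),\qquad r=\|b-a\|. \tag{19}$$

Let $g_a(t)$ be a definable selection of slopes of exactness planes at $a(t)$. Apply Lemma 4 to $(a,b,r,f\circ a,g_a)$. The finite limit $\ell=\lim_{t\to0^+}(f(b)-f(a)-g_a^\top(b-a))/r$ exists by monotonicity.

We use the notation of the previous proof, now with

$$\alpha=1,\quad\|q\|^2=14,\quad\rho_*=\tfrac15,\quad\vartheta=\tfrac87,\quad\mu=14,\quad\beta=1,\quad R=r/\lambda.$$

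Put $\widehat\psi=\max\{\psi,\ q^\top v-12R(t),\ -q^\top v\}$ and

$$h=t-f(a(t))+C(\|x\|^2+t^2)-g_a(t)^\top(x-a(t))+\|x-a(t)\|+\widehat\psi(v,t).$$

As before, for large $C$ this extends from $W$ to a convex function, and $F=f+h$ has no stationary point near $0$. Choose $t_0$ as in (11), with $f\circ a$ in place of $E$.

In every state $\widehat\psi=\psi$. The planes drawn at a point $(a(t),v,t)$, for a serious iterate with the same $x$-component, have slopes including a family of the form (14). Thus parts iv) and v) apply, provided $\gamma<\frac15<\Gamma$ with a margin independent of $\lambda$. Start from $(t_0,R(t_0)/2,+)$. It remains to treat special states.

ii) Let $o(1)$ denote terms tending to $0$ with $t_0$, for fixed $\lambda$. Two steps before a special state we had $s<R$, so now $s/R(t)=1+o(1)$. Apply (17) with $\omega=\vartheta q$, $s'=s$ and the constant curve $z\equiv b(t)$. The trial point is $B=(b(t),-sq/7,t'')$ with $t''=t-s(1+o(1))$. There the only active piece of $\widehat\psi$ is $-q^\top v=2s$. It follows that

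$$F(A)-F(B)=s\big(1-\lambda(\ell+1)+o(1)\big),\qquad\delta_1=s\big(\tfrac{135}7+\lambda^2+o(1)\big).$$

So $\rho_1=\bar\rho+o(1)$ for a constant $\bar\rho=\frac7{135}+O(\lambda)$. Using the plane in (19) for the cut gives

$$\widetilde\rho_1-\rho_1\ge\kappa r(t)/\delta_1\ge\kappa\lambda/20.$$

Choose $\bar\rho<\gamma<\widetilde\gamma<\min\{\bar\rho+\kappa\lambda/20,\frac1{10}\}$ and $\Gamma=\frac12$, and then decrease $t_0$. The step is rejected and $\tau$ is doubled.

iii) Add one more plane to the working model, drawn at $(a(t),R(t)q,t)=A+O(\lambda s)$. The piece $q^\top v-12R$ is active there, so (17) applies with $\omega=q$, $s'=s/2$ and $z=a$. It gives a slope $G$ with $A^+=A-G/(2\tau)=(a(t'),sq/2,t')$.

Up to $O(\lambda s)$, the new plane has the value $F(A)-\frac{15}2s$ at $A^+$, and the exactness plane has the value $F(A)-\frac{17}2s$. The cut has slope $(O(1),-q,1+O(\lambda))$ and is at most $F(B)$ at $B$. Since

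$$A^+-B=\big(0,\tfrac9{14}sq,\tfrac s2\big)+O(\lambda s),$$

its value at $A^+$ is at most $F(A)-\frac{19}2s+O(\lambda s)$.

So only the new plane is active at $A^+$, which is therefore the second trial point. The actual decrease is $\frac32s+O(\lambda s)$, whence $\rho_2=\frac15+O(\lambda)\in(\gamma,\Gamma)$. This realizes (15), and the run converges to the non-stationary point $0$. □

## 8 Some examples

### 8.1 The ternary test

Step 6 of [9, Algorithm 1] contains a further doubling rule, with a threshold $\widehat\gamma<1$. For $Q_j=0$ it also doubles $\tau_k$ after a null step if

$$m_{k+1}(y^{k+1})<f(x)\qquad\text{and}\qquad\frac{f(x)-f(y^{k+1})}{f(x)-m_{k+1}(y^{k+1})}<\widehat\gamma. \tag{20}$$

**Proposition 1.** *Let $\widehat\gamma>0$ and $\Gamma>\frac23$, and add rule (20) to Algorithm 1. There is a convex polyhedral function on $\mathbb R^2$ with bounded level sets on which a plain downshift run converges to a non-minimizer.*

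**Proof:** Choose $\alpha\in(0,1)$ with $\gamma<\frac{1+\alpha^2/3}{1+\alpha^2}<\Gamma$, and let

$$f(v,t)=\max\Big\{t+\alpha|v|,\ \ \frac{1-\alpha^2}2\,t+\frac{3+\alpha^2}{2\alpha}|v|,\ \ -1-t\Big\}.$$

Suppose $x=s(\pm\alpha/3,1)$ and $\tau=1/s$, where $s>0$. Then $f(x)=s(1+\alpha^2/3)$ and $\nabla f(x)=(\pm\alpha,1)$.

The first trial point is $y=(\mp2\alpha s/3,0)$. There the second piece is active and $f(y)=f(x)$. This is a null step, and its cut is shifted down by $c\|y-x\|^2$. Hence (20) doubles $\tau$.

At $x^+=\frac s2(\mp\alpha/3,1)$ both the exactness plane and the unshifted tangent at $y$ have the value $\frac s2(1-\alpha^2/3)$. So the cut is inactive there, and $x^+=x-\nabla f(x)/(2\tau)$ is the second trial point. It is accepted with $\rho_2=\frac{1+\alpha^2/3}{1+\alpha^2}$, and $2\tau$ is memorized.

The situation now repeats with $s/2$, so the iterates tend to $0$. But $f(0,t)<f(0,0)$ for small $t<0$. □

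**Remark 3.** The oracle here is strong, and the values $\gamma=\frac14$, $\Gamma=\frac34$ suggested in [9] are covered. This answers [9, Remark 15]. It also shows that [9, Corollary 1], which asserts the existence of one critical accumulation point, does not hold with rule (20). Estimate (26) of that paper fails along our run.

There is a simple repair: apply (20) only while $\tau_k\le\tau_0$. Then Lemma 3 remains valid for $T\ge2\tau_0$, and so does Theorem 1.

### 8.2 Definability cannot be omitted

**Proposition 2.** *There is a Lipschitz function on $\mathbb R^2$ which is not lower $C^1$ but satisfies (b) of Theorem 3.*

**Proof:** Let $w$ be smooth, non-convex and $1$-Lipschitz, with $w(u)=|u|$ for $|u|\ge1$. Let $\eta:\mathbb R\to[0,1]$ be smooth, supported in $[1,2]$, with $\eta(3/2)=1$. Put $r_k=4^{-k^2}$ and

$$f(u,t)=|u|+\sum_{k\ge1}\eta(4^kt)\big(r_kw(u/r_k)-|u|\big).$$

The sections at $t=\frac32\,4^{-k}$ are rescaled copies of $w$. Hence (4) fails at $0$.

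On the half-plane $t>4^{-k}/2$, the function becomes convex after adding $O(1/r_k)\|\cdot\|^2$. On the half-plane $t<4^{-k}$ we have $f=|u|+O(r_{k+1})$, and each subgradient $(g_1,g_2)$ at $(u,t)$ satisfies

$$|g_1|\le1,\qquad|u|-g_1u\le2r_{k+1},\qquad g_2=O(4^kr_{k+1}).$$

Let $r=\sqrt{r_kr_{k+1}}$. Two points at distance at most $r$ lie together in one of these half-planes. For such points the left side of (4) is at most

$$O\big(r^2/r_k+r_{k+1}+4^kr_{k+1}r\big)=o(r).$$

Adding a convex $h$ preserves this bound. By (3), the downshift oracle of $f+h$ is strict on a sequence of scales, and Theorem 1 applies. □

## 9 Conclusion

For bounded runs without the ternary test, a strict oracle makes the safeguard on the proximity parameter unnecessary. For definable data this cannot be improved if convergence is to survive convex perturbations. In particular, the lower $C^1$ functions form the largest class of definable locally Lipschitz functions which is closed under adding variables and definable convex terms, and on which all bounded downshift runs with complete memory have only critical accumulation points.

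The failing runs of Theorem 3 start from particular initial data and recycle no planes. We have not determined whether failure can always be arranged on an open set of initial data, or when all earlier planes are retained.

## References

[1] F.H. Clarke. *Optimization and Nonsmooth Analysis.* SIAM, Philadelphia, 1990.

[2] A.R. Conn, N.I.M. Gould, Ph.L. Toint. *Trust-Region Methods.* SIAM, Philadelphia, 2000.

[3] A. Daniilidis, P. Georgiev. *Approximate convexity and submonotonicity.* J. Math. Anal. Appl., vol. 291, 2004.

[4] M.N. Dao, J. Gwinner, D. Noll, N. Ovcharova. *Nonconvex bundle method with application to a delamination problem.* Comput. Optim. Appl., vol. 65, 2016, pp. 173–203.

[5] D. Davis, D. Drusvyatskiy. *Stochastic model-based minimization of weakly convex functions.* SIAM J. Optim., vol. 29, 2019, pp. 207–239.

[6] L. van den Dries, C. Miller. *Geometric categories and o-minimal structures.* Duke Math. J., vol. 84, 1996, pp. 497–540.

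[7] K.C. Kiwiel. *Efficiency of proximal bundle methods.* J. Optim. Theory Appl., vol. 104, 2000, pp. 589–603.

[8] R. Mifflin. *A modification and an extension of Lemaréchal's algorithm for nonsmooth minimization.* Math. Programming Study, vol. 17, 1982, pp. 77–90.

[9] D. Noll. *Cutting plane oracles to minimize non-smooth non-convex functions.* Set-Valued Var. Anal., vol. 18, 2010, pp. 531–568. Numbering refers to the author's preprint.

[10] D. Noll. *Convergence of non-smooth descent methods using the Kurdyka–Łojasiewicz inequality.* J. Optim. Theory Appl., vol. 160, 2014, pp. 553–572.

[11] D. Noll. *Cutting plane oracles for non-smooth trust-regions.* arXiv:1905.06797, 2019.

[12] D. Noll, O. Prot, A. Rondepierre. *A proximity control algorithm to minimize nonsmooth and nonconvex functions.* Pacific J. Optim., vol. 4, 2008, pp. 569–602.

[13] H. Schramm, J. Zowe. *A version of the bundle idea for minimizing a nonsmooth function: conceptual idea, convergence analysis, numerical results.* SIAM J. Optim., vol. 2, 1992, pp. 121–152.

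[14] J.E. Spingarn. *Submonotone subdifferentials of Lipschitz functions.* Trans. Amer. Math. Soc., vol. 264, 1981, pp. 77–89.

[15] P. Wolfe. *A method of conjugate subgradients for minimizing nondifferentiable functions.* Math. Programming Study, vol. 3, 1975, pp. 145–173.
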